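# On the Critical Length of Hard Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu et al. (2026) grade hard prompts by length: for a task of length $n$, a prompt of level $d$ has $O(n^d)$ tokens. We ask where this hierarchy ends. Beyond which level can no longer prompt, polynomial or not, lower the loss? For transformers with rotary position embedding (RoPE), we prove that the answer is
$$d^*=\max\Big\{2,\frac{\omega+1}{2}\Big\},$$
where $\omega$ is the Diophantine exponent of the rotary frequencies. First, at every level above $d^*$, any prompt can be replaced with an arbitrarily small change of loss, simultaneously for all tasks of length $n$. Second, the hierarchy is strict between any two levels below $d^*$. Third, $d^*=2$ without position embedding, $d^*=\max\{2,(r+1)/2\}$ for almost every choice of $r$ frequencies, and $d^*$ is finite for the standard frequencies. For the loss per token, linear prompts match all prompts whenever $\omega$ is finite.

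## 1 Introduction

A hard prompt is a token sequence placed before the queries of a frozen language model. Yu et al. (2026) organize the theory of such prompts around the length bound $c\,n^d$. They show that prompts with $d<1$ barely change the loss per token, that linear prompts can change it, and that very long prompts drown out the query. They set super-polynomial prompts aside as computationally intractable.

This leaves open whether the length bound costs anything. A prompt that drowns out the query can still shape the answer, and a longer prompt might shape it better. We study three questions.

**Question 1: Are polynomial prompts as good as prompts of unrestricted length?**

Let $\omega$ be the exponent that measures how close integer combinations of the rotary frequencies come to integers. Section 3.2 gives the definition and one mild assumption on the frequencies. We have (see Theorem 4.1 and Corollary 4.2):

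**Theorem 1.1 (Informal).** *Fix a transformer of any depth and $d>\max\{2,(\omega+1)/2\}$. Every prompt has a substitute of length $O(n^d)$ with nearly the same loss on every task of length $n$.*

**Question 2: Up to which level do longer prompts help?**

The same number is the answer (see Theorem 5.1).

**Theorem 1.2 (Informal).** *Let $d<d'<\max\{2,(\omega+1)/2\}$. For one fixed transformer and arbitrarily long tasks, a prompt of level $d'$ beats every prompt of level $d$ by a loss of $n^{\Omega(1)}$.*

The exponent has a geometric explanation. Plot each position of a prompt by its relative time and its rotary phase. The points form a lattice. At special lengths of about $K^{\omega+1}$, this lattice lies on parallel hyperplanes about $1/K$ apart. A ReLU network can detect the gaps with a signal of about $K^{-2}$ per answer token, and no more. The signal affects the loss once $n\approx K^2$, that is, at prompt length $n^{(\omega+1)/2}$.

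**Question 3: Where does the hierarchy end for the frequencies in use?**

**Theorem 1.3 (Informal).** *For standard RoPE it ends at a finite level, which is at least $(r+1)/2$. Here $r$ is the algebraic degree of the ratio of consecutive frequencies (see Proposition 6.1).*

**Summary.** The contributions are:

- a compression theorem for hard prompts of arbitrary length, valid at every depth;
- a matching construction, which determines the critical level exactly;
- the consequences for generic frequencies, standard frequencies and the loss per token.

## 2 Related work

**Theory of prompting.** The model, the loss and the scale of levels come from Yu et al. (2026). They do not compare the optimal loss at a polynomial level with the optimum over all prompts. Meyer et al. (2025; 2026) use covering arguments to bound how many outputs are reachable from prompts of any length. Nagle et al. (2024) formulate prompt compression for black-box models as a rate–distortion problem.

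**Simulating long inputs by short ones.** Izzo et al. (2025) obtain length generalization bounds for one- and two-layer transformers by building a short string that imitates a long one. We use this simulation strategy.

The closest work is *Testing rates for rotary transformers* (2027). It encodes a word by the empirical law of relative time, rotary phase and letter, and asks how well tests on short words certify behavior on long ones. It relates the rate to Diophantine exponents, determines it for one irrational frequency at depth one, and gives bounds for standard frequencies. The link between shortening a word and Diophantine approximation is due to that work. We add the exact exponent for prompting, for any number of frequencies and over all depths.

**Tools.** Blumer et al. (2026) describe a RoPE cache by the empirical law of its rotated keys and values, and use its triangular dependence across layers, as we do. Replacing the exponential in attention by a polynomial follows Alman and Song (2023). Appendix A also uses classical small-divisor estimates (Kuipers and Niederreiter, 1974) and averaged moduli of smoothness (Sendov and Popov, 1988).

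## 3 Prerequisite

### 3.1 Data and autoregressive transformer

We use the model of Yu et al. (2026), in exact real arithmetic. The finite vocabulary $\Sigma$ contains a stop token, which does not occur in prompts or queries. Concatenation is written $\oplus$.

**Transformer.** Each token is embedded as a row vector. At position $u$, a head averages the values $x_vV$ over $v\le u$, with softmax weights given by the scores $x_uQA_{u-v}Kx_v^\top$. The attention layer $\mathrm{ATT}$ sums its heads. A hidden layer sends $x$ to $x'+\mathrm{FNN}(x')$, where $x'=x+\mathrm{ATT}(x)$ and $\mathrm{FNN}$ is a row-wise ReLU network with one hidden layer. The logit vector $\mathcal F(z)$ is an affine function of the last row of the last layer.

**Loss.** A task $S$ is a finite set of pairs $(x,y)$ with nonempty queries $x$. The loss of a pair is the negative log-probability that $x$ is continued by $y$ and then the stop token. The loss $\mathcal L(\mathcal F,\mathcal P\oplus S)$ is the average over $S$ when the prompt $\mathcal P$ precedes every query. The *normalized loss* divides the loss of each pair by $\mathrm{len}(y)+1$.

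### 3.2 Rotary embedding

A rotary embedding has frequencies $\vartheta_1,\dots,\vartheta_h$. The matrix $A_u$ rotates the $s$-th coordinate plane by the angle $2\pi u\vartheta_s$ and fixes any remaining coordinates. The case $h=0$ means no position embedding.

We assume throughout that the subgroup of $\mathbb T=\mathbb R/\mathbb Z$ generated by the frequencies is torsion-free. This holds for $h=0$, for almost all frequencies, and for standard RoPE. Choose a basis $\theta=(\theta_1,\dots,\theta_r)$ of this subgroup. Then $\vartheta_s\equiv\beta_s\cdot\theta \pmod 1$, where the vectors $\beta_s$ generate $\mathbb Z^r$.

Write $\|t\|$ for the distance from $t\in\mathbb R$ to $\mathbb Z$, and $|\cdot|$ for the Euclidean norm. The *Diophantine exponent* is
$$\omega=\sup\{w:\ \|k\cdot\theta\|\le |k|^{-w}\text{ for infinitely many }k\in\mathbb Z^r\},$$
with $\omega=0$ if $r=0$. It does not depend on the basis. Dirichlet's theorem gives $\omega\ge r$, and the Borel–Cantelli lemma gives $\omega=r$ for almost every $\theta$.

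### 3.3 Critical level

Put $\mathrm{len}(S)=\max_{(x,y)\in S}(\mathrm{len}(x)+\mathrm{len}(y))$ and
$$\mathrm{OPT}(S,m)=\inf_{\mathrm{len}(\mathcal P)\le m}\mathcal L(\mathcal F,\mathcal P\oplus S),\qquad m\le\infty .$$

**Definition 3.1.** Level $d$ is *sufficient* for a rotary embedding if, for every transformer with this embedding and every $\epsilon>0$, there is a $c$ such that all tasks satisfy
$$\mathrm{OPT}(S,c\,\mathrm{len}(S)^d)\le \mathrm{OPT}(S,\infty)+\epsilon .$$
The *critical level* $d^*$ is the infimum of the sufficient levels, and is $\infty$ if there are none.

**Remark 3.2.** Yu et al. measure prompts against the answer length alone. The two conventions give the same levels when queries are no longer than answers, as in all our lower bounds.

## 4 Prompts above the critical level can be compressed

In this section, we replace an arbitrary prompt by a short one that does not depend on the task.

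**Theorem 4.1.** *Let $d>\max\{2,(\omega+1)/2\}$. For every transformer $\mathcal F$ there is a constant $C$ with the following property. For every prompt $\mathcal P$ and integer $m\ge1$, some prompt $\mathcal P'$ of length at most $m$ satisfies*
$$\|\mathcal F(\mathcal P\oplus z)-\mathcal F(\mathcal P'\oplus z)\|_\infty\le C\Big(m^{-1/d}+\frac{\mathrm{len}(z)}{m}\Big)$$
*for all nonempty sequences $z$.*

**Proof Idea.** A prefix acts through polylogarithmically many moments of its keys and values. By the minimax theorem, a short prompt can track these moments if certain sums along the orbit $j\theta$ are close to their integrals. The summands are Lipschitz and piecewise rational in the phase, which gives a second-order error. Their changes over time give a first-order error. Balancing the two yields the exponent $2/(\omega+1)$. See Appendix A.

**Corollary 4.2.** *Every level $d>\max\{2,(\omega+1)/2\}$ is sufficient. For the normalized loss, level $1$ is sufficient whenever $\omega<\infty$.*

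*Proof.* The next-token loss is $2$-Lipschitz in the logits. So on a task of length $n$, replacing $\mathcal P$ by $\mathcal P'$ changes the normalized loss by at most $2C(m^{-1/d}+n/m)$, and the loss by at most $n$ times this. Take $m=\lfloor cn\rfloor$ and $m=\lfloor cn^d\rfloor$, respectively, with $c$ large. ∎

Yu et al. show that linear prompts can improve the normalized loss and that prompts of lower level cannot. Corollary 4.2 completes this comparison: **when $\omega<\infty$, linear prompts attain the best loss per token over all prompts, to any fixed accuracy.**

## 5 Longer prompts help below the critical level

In this section, we show that the exponent of Section 4 is exact.

**Theorem 5.1.** *Let $0<d<d'<\max\{2,(\omega+1)/2\}$. There are a transformer $\mathcal F$, constants $\gamma,c'>0$ and a sequence of tasks with lengths tending to infinity such that, for every $c>0$, all sufficiently long tasks $S$ in the sequence satisfy*
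$$\mathrm{OPT}(S,c\,\mathrm{len}(S)^{d})\ \ge\ \mathrm{OPT}(S,c'\,\mathrm{len}(S)^{d'})+\mathrm{len}(S)^\gamma .$$

**Proof Idea.** Below level $2$, a longer prompt helps because the answer dilutes it less. Above level $2$, the first part of the prompt specifies a few thin slabs in time–phase space, and the transformer counts the later positions that fall in them. The task rewards high counts, while its cross-entropy penalizes misplaced slabs. A lattice argument shows that no shorter prompt can crowd all the slabs. See Appendix B.

**Corollary 5.2.** *The critical level is $d^*=\max\{2,(\omega+1)/2\}$. In particular, some polynomial level is sufficient if and only if $\omega<\infty$.*

**Remark 5.3.** If $\omega>3$, the rate $m^{-2/(\omega+1)+o(1)}$ of Theorem 4.1 is optimal in the exponent. A better exponent would make a level below $d^*$ sufficient.

## 6 Critical level of common position embeddings

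In this section, we apply Corollary 5.2. Without position embedding, $d^*=2$. For almost every choice of $r$ frequencies, $d^*=\max\{2,(r+1)/2\}$. A single Liouville frequency gives $d^*=\infty$.

Standard RoPE (Su et al., 2024) uses $2\pi\vartheta_s=b^{-(s-1)/h}$ for an integer base $b\ge2$.

**Proposition 6.1.** *Standard RoPE satisfies the assumption of Section 3.2, with $r=[\mathbb Q(b^{1/h}):\mathbb Q]$. Its critical level satisfies $(r+1)/2\le d^*<\infty$.*

**Proof Idea.** A very small value of $\|k\cdot\theta\|$ would give an algebraic approximation to $\pi$ that Mahler's theorem rules out. See Appendix C.

For $h=64$, the base $10^4$ gives $r=16$ and $d^*\ge 8.5$. The base $5\cdot10^5$ gives $r=64$ and $d^*\ge32.5$.

## 7 Conclusion

The hierarchy of hard prompt lengths is strict below $\max\{2,(\omega+1)/2\}$ and collapses above it. This level depends only on the arithmetic of the position embedding. For standard RoPE, polynomial prompts match all prompts in total loss, and linear prompts match them in loss per token.

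**Limitation and future work.** The results are asymptotic, and the constants can be very large. The lower bound uses a constructed transformer, so a trained model may saturate earlier. We do not decide whether level $d^*$ itself is sufficient, and we do not treat frequency groups with torsion. The numerical value of $d^*$ for standard RoPE reduces to a problem about approximating $\pi$, which we do not solve.

## A Proofs of Section 4

Fix $w$ with $\max\{3,\omega\}<w<2d-1$. Positive constants $c,C$ depend only on $\mathcal F,\theta,w,d$. Integrals over $\mathbb T^r$ use the uniform probability measure.

### A.1 Sums along the rotary orbit

Let $D\ge2$. A continuous function $u:\mathbb T^r\to\mathbb R$ is *$D$-tame* if there are at most $D$ pairs $(p_i,q_i)$ of real trigonometric polynomials of degree at most $D$, with $q_i\not\equiv0$, such that each $\phi$ has an index $i$ with $q_i(\phi)\ne0$ and $u(\phi)=p_i(\phi)/q_i(\phi)$. A difference of two $D$-tame functions is $D^2$-tame.

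We use the following theorem of Wongkew (1993). Inside a fixed ball of $\mathbb R^r$, the $\delta$-neighborhood of the zero set of a nonzero polynomial of degree at most $D$ has volume at most $C\sum_{j=1}^r(D\delta)^j$. Covering the torus by finitely many half-angle charts gives:

> **(W)** The $\delta$-neighborhood of the zero set of a nonzero trigonometric polynomial of degree at most $D$ has measure at most $CD\delta$.

**Lemma A.1.** *Let $u$ be Lipschitz and $D$-tame, and let $I$ consist of $b$ consecutive integers. Then*
$$\Big|\sum_{j\in I}u(j\theta)-b\int u\Big|\le CD^C\min\big\{\|u\|_\infty\, b^{1-1/w},\ \mathrm{Lip}(u)\,b^{1-2/w}\big\}.$$

*Proof.* The case $r=0$ is trivial, so let $r\ge1$.

**Step 1. Averaged second differences.** Put $\Delta_hu(x)=u(x+h)-2u(x)+u(x-h)$ and
$$\Omega_\delta(\phi)=\sup\{|\Delta_hu(x)|:\ |x-\phi|\le\delta,\ |h|\le\delta\}.$$
With $A_1=CD^C\|u\|_\infty$ and $A_2=CD^C\mathrm{Lip}(u)$, we claim
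$$\int\Omega_\delta\le A_s\delta^s\qquad(s=1,2).\tag{1}$$
We always have $\Omega_\delta\le\min\{4\|u\|_\infty,\,2\delta\,\mathrm{Lip}(u)\}$, so we may assume $\delta<1/10$.

Let $Z$ be the zero set of the product of all $q_i$ and all nonzero $p_iq_j-p_jq_i$. By (W), the points $\phi$ whose ball of radius $2\delta$ meets $Z$ have measure at most $CD^3\delta$. Their contribution satisfies (1).

On any other such ball, distinct quotients $p_i/q_i$ never agree, so $u$ equals a single quotient by connectedness. Let $v$ be $u$ or a first partial derivative of $u$. The oscillation of $v$ on the ball is the measure of the set of levels $t$ that $v$ attains there. For all but finitely many $t$, the set $\{v=t\}\setminus Z$ lies in the zero set of a nonzero trigonometric polynomial of degree $O(D^2)$. By (W) and Fubini's theorem, the oscillations integrate over $\phi$ to at most $CD^2\|v\|_\infty\delta$. Since $\Omega_\delta\le2\operatorname{osc}u$ and $\Omega_\delta\le\delta\sum_i\operatorname{osc}\partial_iu$, this proves (1).

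For $h=k/(2|k|^2)$ we have $\widehat{\Delta_hu}(k)=-4\hat u(k)$. Hence $|\hat u(k)|\le A_s|k|^{-s}$ for $k\neq0$.

**Step 2. Low frequencies.** Choose $w'\in(\omega,w)$. The numbers $k\cdot\theta$ with $|k|\le R$ are $cR^{-w'}$-separated modulo $1$. Therefore
$$\sum_{0<|k|\le R}\|k\cdot\theta\|^{-1}\le CR^{w'}\ln(2R)\le CR^w .$$
Set $R=\lceil b^{1/w}\rceil$. Let $v$ be a trigonometric polynomial of degree $O(R)$ with $|\hat v(k)|\le A|k|^{-s}$ for $k\ne0$, where $s\in\{0,1,2\}$. Sum the geometric series for each frequency and group the frequencies dyadically. Since $w>s$, this gives
$$\Big|\sum_{j\in I}v(j\theta)-b\int v\Big|\le CAR^{w-s}\le CAbR^{-s}.\tag{2}$$

**Step 3. High frequencies.** Let $J$ be the Jackson kernel, the probability density proportional to $\prod_i(\sin\pi Rh_i/\sin\pi h_i)^4$. It is even, has degree $O(R)$ and second moment $O(R^{-2})$, and has mass at least $c$ on $|h|\le1/R$. By (2) with $s=0$, we have $\sum_{j\in I}J(j\theta-\phi)\le Cb$ for all $\phi$. Also,
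$$|u-u*J|(x)\le\tfrac12\int|\Delta_hu(x)|J(h)\,dh\le C\iint\Omega_{|h|+1/R}(\phi)\,J(x-\phi)\,J(h)\,d\phi\,dh .$$
By (1), the sum of the left side over $x=j\theta$, $j\in I$, is at most $CA_sbR^{-s}$. Applying (2) to $u*J$ finishes the proof. ∎

**Lemma A.2.** *Let $(g_\tau)_{0<\tau\le1}$ be a piecewise constant family of $D$-tame functions with $\mathrm{Lip}(g_\tau)\le A$. Suppose $\tau\mapsto g_\tau$ has total variation at most $A$ in the supremum norm. Then for every integer $\ell\ge1$,*
$$\Big|\frac1\ell\sum_{j=1}^{\ell}g_{j/\ell}((j-\ell)\theta)-\int_0^1\!\!\int g_\tau(\phi)\,d\phi\,d\tau\Big|\le CD^CA\,\ell^{-2/(w+1)}.$$

*Proof.* Put $u_j=g_{j/\ell}$. Cut $\{1,\dots,\ell\}$ into consecutive blocks of length $2^s$, the last possibly shorter, and let $j[s]$ be the first index of the block containing $j$. Let $2^q$ be the largest power of two not exceeding $\ell^{w/(w+1)}$. Then
$$u_j=u_{j[q]}+\sum_{s<q}\big(u_{j[s]}-u_{j[s+1]}\big).$$

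Apply the second bound of Lemma A.1 to the first term on each block of length $2^q$. The term with index $s$ vanishes on the first half of each block of length $2^{s+1}$, and is one fixed function on the second half. For each $s$, the supremum norms of these functions sum to at most $A$. Apply the first bound of Lemma A.1 to them. We obtain
$$\Big|\sum_j\Big(u_j((j-\ell)\theta)-\int u_j\Big)\Big|\le CD^CA\Big(\ell\,2^{-2q/w}+\sum_{s<q}2^{s(1-1/w)}\Big)\le CD^CA\,\ell^{1-2/(w+1)} .$$
Finally, $\ell^{-1}\sum_j\int u_j$ is within $A/\ell$ of the double integral. ∎

### A.2 A finite memory for the prefix

We may assume that $m$ is large. Each head returns a convex combination of values, so the rows entering each layer obey a norm bound independent of the input. Call a row *admissible* if it obeys the bound for its layer.

Replace $\exp$ in every head by its Taylor polynomial of degree $\lceil\ln m\rceil$. On the bounded range of the scores, this polynomial is at least $c$ and within $1/m$ of $\exp$. The row bounds remain valid. Each layer is Lipschitz in the maximum row norm, uniformly in the input length, so the logits change by at most $C/m$. It therefore suffices to treat the modified model.

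Give position $j$ the phase $\phi_j=(j-j_0)\theta$, for any fixed $j_0$. Let $\rho(\phi)$ rotate plane $s$ by $2\pi\beta_s\cdot\phi$. Since $A_{u-v}=\rho(\phi_u)\rho(-\phi_v)$, each score is the inner product of a rotated query $q=x_uQ\rho(\phi_u)$ and a rotated key $\kappa=\rho(-\phi_v)Kx_v^\top$.

Let $B$ bound all coordinates of the keys $\kappa$ and values $v$ of admissible rows. The *features* of a row in a head are
$$(\kappa/2B)^\iota\quad\text{and}\quad(\kappa/2B)^\iota\, v/B,$$
where $\iota$ ranges over multi-indices of degree at most $\lceil\ln m\rceil$. They lie in $[-1,1]$. They are Lipschitz in $(\kappa,v)$ uniformly in $m$, because $t2^{-t}$ is bounded. If $M_\iota$ and $\bar M_\iota$ are their averages over the attended positions, the head returns
$$B\,\frac{\sum_\iota (2Bq)^\iota \bar M_\iota/\iota!}{\sum_\iota (2Bq)^\iota M_\iota/\iota!}.\tag{3}$$

Let $\mathcal M$ be the product, over all layers and heads, of the convex hulls of the features of admissible rows at all phases. We call its elements *memories*. They have at most $(\ln m)^C$ coordinates and carry the supremum norm.

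For $M\in\mathcal M$, the denominator of (3) is at least $c$, and (3) is a convex combination of admissible values. It is $C$-Lipschitz in $(q,M)$, because the exponential series and its derivatives converge absolutely. We can thus run a token $\sigma$ with phase $\phi$ through all layers against the memory $M$. Let $\Psi(\sigma,\phi,M)\in\mathcal M$ collect its features. Then:

1. $\Psi$ and the resulting logits are $C$-Lipschitz in $(\phi,M)$.
2. The block of $\Psi$ for layer $l$ depends only on the blocks of $M$ for earlier layers.
3. Every linear functional of $\Psi(\sigma,\cdot,M)$ is $(\ln m)^C$-tame.

For property 3, fix one of the boundedly many ReLU activation patterns. All rows and features are then quotients of trigonometric polynomials with a common denominator, which is nonzero wherever that pattern occurs. Each layer multiplies the degree by $O(\ln m)$.

For an actual input $z$, let $M_t$ be the average of the features of its first $t$ positions. Then
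$$tM_t=\sum_{j\le t}\Psi(z[j],\phi_j,M_j),\qquad \|M_t-M_{t-1}\|_\infty\le 2/t .\tag{4}$$

### A.3 Proof of Theorem 4.1

Let $\ell=\mathrm{len}(\mathcal P)$. If $\ell\le m$, take $\mathcal P'=\mathcal P$. Otherwise let $M_1,\dots,M_\ell$ be the memories of $\mathcal P$ with phases $(j-\ell)\theta$, and put
$$M(\tau)=M_{\lceil \ell\max\{\tau,1/m\}\rceil}.$$
By (4), this path has total variation at most $2\ln m$. Also, for $1\le t\le m$,
$$U_t:=\frac1\ell\sum_{j\le t\ell/m}\Psi\big(\mathcal P[j],(j-\ell)\theta,M(j/\ell)\big)=\frac tmM(t/m)+O(1/m).\tag{5}$$

**Step 1. A random prompt that tracks the path.** For distributions $p_1,\dots,p_m$ on the non-stop tokens, put
$$E_t(p)=U_t-\frac1m\sum_{j\le t}\sum_\sigma p_j(\sigma)\,\Psi\big(\sigma,(j-m)\theta,M(j/m)\big).$$
The minimax theorem gives
$$\min_p\max_t\|E_t(p)\|_\infty=\max_{\sum_t\|\lambda_t\|_1\le1}\ \min_p\ \sum_t\lambda_t\cdot E_t(p).$$
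Given $(\lambda_t)$, define
$$g_\tau(\phi)=\max_\sigma\Big(\sum_{t\ge\tau m}\lambda_t\Big)\cdot\Psi(\sigma,\phi,M(\tau)).$$
Concentrate each $p_j$ on a maximizing token. The inner minimum is then at most
$$\frac1\ell\sum_{j\le\ell}g_{j/\ell}((j-\ell)\theta)-\frac1m\sum_{j\le m}g_{j/m}((j-m)\theta).$$
By properties 1 and 3, Lemma A.2 applies with $D=(\ln m)^C$ and $A=C\ln m$. Both averages are within $(\ln m)^Cm^{-2/(w+1)}$ of the same integral. Hence some $p$ satisfies $\max_t\|E_t(p)\|_\infty\le(\ln m)^Cm^{-2/(w+1)}$.

**Step 2. Rounding.** Draw the tokens $\mathcal P'[j]$ independently from $p_j$. By Hoeffding's inequality and a union bound over $t$ and the coordinates, some outcome adds an error of at most $C\sqrt{\ln m/m}$. Using $w>3$ and (5), this outcome satisfies, for all $t\le m$,
$$\Big\|\sum_{j\le t}\Psi\big(\mathcal P'[j],(j-m)\theta,M(j/m)\big)-tM(t/m)\Big\|_\infty\le m\eta,\qquad \eta=(\ln m)^Cm^{-2/(w+1)}.$$

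**Step 3. The true memory.** Let $M'_t$ be the memories of $\mathcal P'$ with phases $(j-m)\theta$. Let $e_l(t)$ be the norm of the first $l$ layer blocks of $M'_t-M(t/m)$, with $e_0=0$. By (4) and properties 1 and 2,
$$t\,e_l(t)\le m\eta+C\sum_{j\le t}e_{l-1}(j).$$
Induction on $l$ gives $t\,e_l(t)\le Cm\eta(\ln m)^{l-1}$. Taking $t=m$ and using $2/(w+1)>1/d$, we get $\|M'_m-M_\ell\|_\infty\le Cm^{-1/d}$.

Appending $z$ moves each of these two memories by at most $2\,\mathrm{len}(z)/m$. The last token of $z$ has the same phase in both inputs. Property 1 now gives the theorem. ∎

## B Proofs of Section 5

### B.1 Proof of Theorem 5.1 for $d<2$

Use three non-stop tokens and one layer of uniform attention. Let the logit of $\sigma_2$ be the fraction $\alpha$ of input tokens equal to $\sigma_1$, and let the other logits be zero. Take $S=\{(\sigma_2,\sigma_2^n)\}$.

An answer token costs $\ln(3+e^\alpha)-\alpha$, whose derivative in $\alpha$ is at most $-1/2$. With a prompt of length at most $m$, the $i$-th answer token is predicted with $\alpha\le m/(m+i)$. Equality holds for the prompt $\sigma_1^m$. The cost of the stop token varies by at most $1$.

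Put $m=\lfloor c(n+1)^d\rfloor$, $m'=\lceil n^{d'}\rceil$ and $t=\min\{n,m'\}$. For large $n$ we have $m'\ge2m$, so
$$\mathrm{OPT}(S,m)-\mathrm{OPT}(S,m')\ge\frac12\sum_{i\le t}\frac{i(m'-m)}{(m+i)(m'+i)}-1\ge\frac{t^2}{16(m+t)}-1 .$$
This proves the theorem for any positive $\gamma<\min\{d',1,2-d\}$. ∎

### B.2 A resonant lattice

From now on $2\le d<d'<(\omega+1)/2$. Fix $w$ with $2d'-1<w<\omega$, so that $w>3$. Fix an integer $H\ge8$ with $2+8/H<(w+1)/d'$, and put $p=rH$. Constants may depend on these choices and on the embedding.

There is a sequence of vectors $k\in\mathbb Z^r$, with $K=|k|\to\infty$ and $\xi=\|k\cdot\theta\|$, such that:

- **(a)** $\xi\le K^{-w}$;
- **(b)** $\|k'\cdot\theta\|\ge\xi$ for $0<|k'|\le K$;
- **(c)** $\|k'\cdot\theta\|\ge\xi^{o(1)}$ for $0<|k'|\le\ln^2K$.

If $\omega<\infty$, take vectors satisfying (a) and replace each by a minimizer of $\|k'\cdot\theta\|$ over $0<|k'|\le|k|$. Then (a) and (b) hold, and (c) follows from $\|k'\cdot\theta\|\ge c|k'|^{-\omega-1}$. If $\omega=\infty$, take maximizers of $\ln(1/\|k\cdot\theta\|)/\ln(1+|k|)$ over growing balls. The maxima tend to infinity, which gives (a), and maximality gives (b) and (c).

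All asymptotics below are along this sequence. Changing the sign of $k$ if necessary, assume $k\cdot\theta\equiv\xi\pmod 1$. Put
$$a_*=\lceil K/\xi\rceil,\qquad n=\lceil a_*^{1/d'}\rceil,\qquad B=\lfloor K^{1/H}\rfloor,\qquad\delta=\frac1{KB^4}.$$
We have $a_*\ge K^{w+1}\ge K^4$ and $\delta\ge K^{-1-4/H}\ge K^{-3/2}$. Hence, for some fixed $\gamma>0$,
$$n\delta^2\ge n^{2\gamma},\qquad n/a_*=O(a_*^{-1/2})=o(\delta).\tag{6}$$

For an integer $a\ge1$, define the lattice
$$\Lambda_a=\{(j/a,\ j\theta+\nu):\ j\in\mathbb Z,\ \nu\in\mathbb Z^r\}\subset\mathbb R^{1+r}.$$
Its covolume is $1/a$. Its dual consists of the vectors $(a(\nu_0-k'\cdot\theta),k')$ with $\nu_0\in\mathbb Z$ and $k'\in\mathbb Z^r$. In particular,
$$\lambda=(-a_*\xi,\ k)$$
lies in the dual of $\Lambda_{a_*}$, and $K\le a_*\xi\le K+1$.

Let $e_1,\dots,e_r$ be an orthonormal basis of $\lambda^\perp$. The set $X$ of *test points* consists of
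$$t_0=(7,-3a_*\theta),\qquad t_i=t_0+e_i\ \ (1\le i\le r),\qquad t'_i=t_0+B^i\lambda/|\lambda|^2\ \ (0\le i\le H).$$
Their first coordinates lie in $[6,8]$, and $c\le|t'_H-t_0|\le1$.

We use the transference theorem: if every nonzero dual vector of a lattice in $\mathbb R^q$ has length at least $K$, then the lattice has a basis of vectors of length at most $C_q/K$ (Cassels, 1959; Banaszczyk, 1993).

**Lemma B.1.** *Let $t\in X$ and $\varrho\ge C/K$. The disc of radius $\varrho$ about $t$ in the hyperplane $t+\lambda^\perp$ contains at least $c\varrho^ra_*/K$ points of $t_0+\Lambda_{a_*}$.*

*Proof.* By (b), all nonzero dual vectors of $\Lambda_{a_*}$ have length at least $K$. Since $|\lambda|<2K$, the vector $\lambda$ is primitive. Take a basis $(b_i)$ of $\Lambda_{a_*}$ with $|b_i|=O(1/K)$. The integers $\lambda\cdot b_i$ are bounded and have greatest common divisor $1$. So some lattice vector $e$ of length $O(1/K)$ has $\lambda\cdot e=1$.

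The vectors $b_i-(\lambda\cdot b_i)e$ generate $\Lambda_{a_*}\cap\lambda^\perp$. This lattice thus has covering radius $O(1/K)$, and its covolume is $|\lambda|/a_*$. Since $\lambda\cdot(t-t_0)$ is an integer, the hyperplane through $t$ meets $t_0+\Lambda_{a_*}$ in a translate of it. The count follows. ∎

Fix a small constant $\epsilon_0>0$. Call $z\in\mathbb R^{1+r}$ *$\eta$-near* $t$ if $|z-t|\le\epsilon_0$ and $|\lambda\cdot(z-t)|\le K\eta$.

**Lemma B.2.** *There is a constant $C_0$ such that the following holds for large $K$. Let $1/\eta\le a<a_*/2$, and let $\Gamma$ be a translate of $\Lambda_a$. Then some test point has fewer than $C_0Ba\eta$ points of $\Gamma$ that are $\eta$-near it.*

*Proof.* We first recall a standard count. If a symmetric convex body $\mathcal C\subset\mathbb R^q$ contains $q$ independent vectors of a lattice $\Lambda$, then
$$|\mathcal C\cap\Lambda|\le(q+1)^q\operatorname{vol}(\mathcal C)/\operatorname{covol}(\Lambda).\tag{7}$$
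Indeed, their parallelepiped contains a fundamental domain and lies in $q\mathcal C$. The translates of this domain by $\mathcal C\cap\Lambda$ are disjoint subsets of $(q+1)\mathcal C$.

Suppose every test point has at least $C_0Ba\eta$ near points. Choose one near point for each, and subtract the one chosen for $t_0$. This gives vectors $v_1,\dots,v_r,w_0,\dots,w_H\in\Lambda_a$ with
$$|\lambda\cdot v_i|\le2K\eta,\qquad|\lambda\cdot w_i-B^i|\le2K\eta .$$
For small $\epsilon_0$, the vectors $v_1,\dots,v_r,w_H$ form a basis of $\mathbb R^{1+r}$ whose matrix and inverse are bounded. Let $E$ be the span of the $v_i$, and let $\Pi$ be the orthogonal projection onto $\lambda^\perp$.

For $i<H$, the vector $w_{i+1}-Bw_i$ has length $O(B)$. Subtracting an integer combination of the $v_j$ with coefficients $O(B)$ moves it into
$$\mathcal C=\{v:\ |\Pi v|\le C_1,\ |\lambda\cdot v|\le C_1BK\eta\},$$
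for a suitable constant $C_1$. This body has volume $O(B\eta)$. It also contains the $v_i$ and all differences of points near $t_0$. If $C_0$ is large, (7) forces $\mathcal C\cap\Lambda_a\subset E$. Hence $w_{i+1}-Bw_i\in E$.

Let $\mu$ be a primitive dual vector of $\Lambda_a$ orthogonal to $E$, signed so that the integer $s=\mu\cdot w_0$ is nonnegative. Then $\mu\cdot w_H=sB^H$. So $s\ge1$ and $sK\le C|\mu|$.

The lattice $\Lambda_a\cap E$ has covolume $|\mu|/a$. Applying (7) to the ball of radius $2$ in $E$ gives $C_0Ba\eta\le Ca/|\mu|$. Therefore
$$sK\eta\le C/B.\tag{8}$$

The vector $\mu-s\lambda$ has inner product $O(sK\eta)$ with each of $v_1,\dots,v_r,w_H$. By (8), $|\mu-s\lambda|<1$ for large $K$. The last $r$ coordinates of both vectors are integers, so they agree. Thus $\mu=(a(\nu_0-s\xi),sk)$ for an integer $\nu_0$, and the first coordinate gives
$$|a\nu_0+s\xi(a_*-a)|<1 .$$
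Since $sK/2\le s\xi(a_*-a)\le s(K+1)$, we must have $\nu_0\ne0$ and $a\le3sK$. Then (8) gives $a\eta<1$, a contradiction. ∎

### B.3 Proof of Theorem 5.1 for $d\ge2$

Let $\kappa(\phi)$ be proportional to $\exp(\sum_s\cos2\pi\beta_s\cdot\phi)$, with integral $1$. All its Fourier coefficients are positive, since the $\beta_s$ generate $\mathbb Z^r$.

For a test point $t=(\tau_t,\phi_t)$, choose trigonometric polynomials with
$$f_t(\phi_t+\psi)=\tau_t+\frac{k\cdot\psi}{a_*\xi}+O(|\psi|^{2p+1}),\qquad g_t(\phi_t+\psi)=\delta-\Big(\sum_i\sin^2\pi\psi_i\Big)^p .$$
To obtain $f_t$, replace each $\psi_i$ by a Taylor polynomial of $(2\pi)^{-1}\arcsin$ evaluated at $\sin2\pi\psi_i$. The degrees and coefficients are bounded independently of $K$. Near $t$, the graph of $f_t$ approximates the hyperplane $t+\lambda^\perp$.

Put $\mathbf f^\circ=(f_t,g_t)_{t\in X}$. For a large constant $G$, we can write $\mathbf f^\circ=G\,\kappa*\mathbf q$, where the coordinates of $\mathbf q$ are trigonometric polynomials of bounded degree with values in $[-1,1]$.

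Suppose $|\hat u(k')|\le Ce^{-|k'|}$. Splitting the Fourier series at $|k'|=\ln^2K$ and using (c) gives, for every integer interval $I$,
$$\sum_{j\in I}u(j\theta)=|I|\int u+O\big(n^{o(1)}+|I|K^{-10}\big).\tag{9}$$
This applies to translates of $\kappa$, to the polynomials above, and to averages and pairwise products of these. All of them extend to entire functions that are uniformly bounded on each complex strip.

**Step 1. Construction of $\mathcal F$.** There is one *signal token* for each vector in $\{\pm1\}^{2|X|}$. There are also *blank tokens* $b_0,\dots,b_J$, with $J=2|X|+3$, which share one embedding.

The embedding at position $j$ holds a constant $1$, the indicator $\chi_j$ of being a signal token, and the sign vector $v_j$, which is zero for blanks. The other coordinates start at zero and store intermediate results.

A uniform head and a rotary head with constant query and key compute
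$$\alpha_j=\frac1j\sum_{i\le j}\chi_i,\qquad z_j=G\,\frac{\sum_{i\le j}\kappa((j-i)\theta)\,v_i}{\sum_{i\le j}\kappa((j-i)\theta)} .$$
Write $z_j=(z^f_{t,j},z^g_{t,j})_{t\in X}$. Two feedforward layers compute
$$h_{t,j}=\mathrm{ReLU}\big(z^g_{t,j}-|z^f_{t,j}-1|-12G\,\mathrm{ReLU}(\alpha_j-\tfrac14)\big),\qquad u_j=\mathrm{ReLU}(\chi_j-\alpha_j-\tfrac13).$$
Note that $0\le h_{t,j}\le G$, and that $h_{t,j}=0$ if $\alpha_j\ge1/3$. Another uniform head and further feedforward layers compute
$$\bar u_j=\frac1j\sum_{i\le j}u_i,\qquad R_j=\min_{t\in X}\ \frac1j\sum_{i\le j}(h_{t,i}-36G\,u_i).$$
All other attention layers are zero. The logits of $b_1,\dots,b_J$ are the coordinates of $Y_j=(\alpha_j,z_j,\bar u_j,R_j)$, and all other logits are zero. This transformer does not depend on $K$.

Queries will be blank words of length $\lceil\log_2n\rceil$, and answers will be blank words of length $n$. So the logits do not depend on which query or answer is used.

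For a given prompt, let $\ell$ be the length of the prompt plus the query, and put $\phi_j=(j-\ell)\theta$. The answer tokens are predicted at the *answer positions* $\ell+i$, $0\le i<n$. If the prompt has $a\ge1$ signal tokens, define its *profile*
$$\mathbf f(\phi)=\frac Ga\sum_i\kappa(\phi-\phi_i)\,v_i .$$
If at most $V$ signal tokens come after position $j$, then applying (9) to the denominator of $z_j$ gives
$$j\,z_j=a\,\mathbf f(\phi_j)+O\big(V+n^{o(1)}+jK^{-10}\big).\tag{10}$$

**Step 2. The long prompt.** Let $\mathcal P_*$ consist of $a_*$ signal tokens followed by enough blanks to make $\ell=10a_*$. Draw the signs independently with $\mathbb E v_i=\mathbf q(\phi_i)$.

By (9), the expected profile is uniformly within $o(\delta)$ of $\mathbf f^\circ$. Expanding $\kappa$ in its absolutely convergent Fourier series bounds the expected supremum of the fluctuation by $O(a_*^{-1/2})$. By (6), we can fix signs whose profile is uniformly within $o(\delta)$ of $\mathbf f^\circ$. For this prompt, every $u_j$ is zero.

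Fix $t\in X$ and apply Lemma B.1 with $\varrho=\delta^{1/2p}/5$. The points it supplies are $(j/a_*,\phi_j)$, with the phase taken modulo $1$, for distinct positions $j$ with $\tau=j/a_*\in[5,9]$. At each of them,
$$\alpha_j\le1/4,\qquad g_t(\phi_j)\ge\delta/2,\qquad f_t(\phi_j)-\tau=o(\delta).$$
By (10), $h_{t,j}\ge\delta/20$. Since $\varrho^r\ge c/B$, every answer position has
$$R\ge c\,\delta\varrho^r/K\ge cB^3\delta^2.\tag{11}$$
Write $Y^*_i$ for the logits of $\mathcal P_*$ at answer position $10a_*+i$, and $R_i^*$ for their last coordinate. By (6) and (10), their first entries are $\alpha=1/10+o(\delta)$ and $z=\mathbf f^\circ(i\theta)/10+o(\delta)$.

**Step 3. The task.** Let $\Phi(Y)$ be the log-sum-exp of all logits. Since some logits are fixed at zero, $\Phi$ is strongly convex on bounded sets. There the coordinates of $\nabla\Phi$ also sum to at most $1-c$.

The task $S$ has $n$ pairs with distinct queries. Choose the answers so that the frequencies of $b_1,\dots,b_J$ in place $i+1$ form the vector
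$$\nabla\Phi(Y^*_i)+B^{-2}(0,\dots,0,1),$$
rounded down to multiples of $1/n$. The remaining answers have $b_0$ in that place.

For any prompt $\mathcal P$, put
$$\Delta_0^2=\frac1n\sum_{i<n}|Y_{\ell+i}-Y^*_i|^2,\qquad\Delta=\Delta_0+\delta .$$
The average loss in one place is $\Phi(Y)$ minus the inner product of $Y$ with the frequency vector. Strong convexity therefore gives
$$\mathcal L(\mathcal F,\mathcal P\oplus S)-\mathcal L(\mathcal F,\mathcal P_*\oplus S)\ge cn\Delta_0^2+B^{-2}\sum_{i<n}(R^*_i-R_{\ell+i})-C.\tag{12}$$
The constant $C$ covers the rounding and the stop token.

**Step 4. Shorter prompts.** We claim that, uniformly over all prompts with $\ell<a_*/2$,
$$B^{-2}R_{\ell+i}\le o(\Delta^2)\qquad(0\le i<n).\tag{13}$$
If $\Delta\ge B^{-1/2}$, this follows from $R\le G$. So assume $\Delta<B^{-1/2}$.

*The profile is close to $\mathbf f^\circ$.* The first and last thirds of the answer positions each contain an index with $|Y_{\ell+i}-Y_i^*|\le2\Delta$. At both indices, $(\ell+i)/a=10+O(\Delta)$. Subtracting gives
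$$n/a=O(\Delta),\qquad(\ell+i)/a=10+O(\Delta)\quad(0\le i\le n).\tag{14}$$
The coordinate $\bar u$ at either index shows that $U:=\sum_ju_j=O(\Delta a)$.

By (10) and (14), $z_{\ell+i}=\mathbf f(i\theta)/10+O(\Delta)$. Hence the average of $|\mathbf f-\mathbf f^\circ|^2(i\theta)$ over $i<n$ is $O(\Delta^2)$. By (9) and (6), $\int|\mathbf f-\mathbf f^\circ|^2=O(\Delta^2)$. Apply Cauchy–Schwarz to the frequencies $|k'|\le\ln^2K$, and bound the remaining ones by $O(K^{-10})$. This gives
$$\|\mathbf f-\mathbf f^\circ\|_\infty=O(\Delta\ln^rK).\tag{15}$$

*Counted positions are near test points.* Let $V$ be the number of signal positions with $\alpha_j\le1/2$. Each has $u_j\ge1/6$, so $V\le6U=O(\Delta a)$.

Consider a position $j$ with $6V+6\le j<\ell+n$ and $h_{t,j}>0$. Then $\alpha_j<1/3$. At most $V$ signal tokens follow $j$. Otherwise each of the next $V+1$ would have
$$\alpha\le(j/3+V+1)/j\le1/2,$$
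contrary to the definition of $V$. Thus $\tau=j/a$ lies in $[1/2,11]$, and (10), (14) and (15) give
$$0<\tau h_{t,j}\le g_t(\phi_j)-|f_t(\phi_j)-\tau|+O(\Delta\ln^rK).$$

Let $\psi$ be the shortest representative of $\phi_j-\phi_t$. The last inequality bounds each of $h_{t,j}$, $|\psi|^{2p}$ and $|f_t(\phi_j)-\tau|$ by $O(\Delta\ln^rK)=o(1)$. Put $\eta=C\Delta\ln^rK$ with $C$ large. Then $h_{t,j}\le\eta$. By the expansion of $f_t$, the point $(\tau,\phi_t+\psi)$ is $\eta$-near $t$. This point belongs to $\Gamma=(0,-\ell\theta)+\Lambda_a$.

*Some count is small.* By (14), $a\eta\ge1$. Also $a\le\ell<a_*/2$. Lemma B.2 gives a test point $t$ with fewer than $C_0Ba\eta$ such positions. For this $t$ and every answer position $j$,
$$\sum_{i\le j}(h_{t,i}-36G\,u_i)\le C_0Ba\eta^2+G(6V+6)-36GU\le C_0Ba\eta^2+6G .$$
Since $j\ge a$ and $1/a=O(\Delta/n)=O(\Delta^2)$, we get $R_j\le CB\Delta^2\ln^{2r}K$. As $B$ grows like a power of $K$, this proves (13).

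**Step 5. The loss gap.** Insert (11) and (13) into (12). For large $K$, every prompt with $\ell<a_*/2$ satisfies
$$\mathcal L(\mathcal F,\mathcal P\oplus S)-\mathcal L(\mathcal F,\mathcal P_*\oplus S)\ge n\big(c\Delta_0^2+cB\delta^2-o(\Delta_0^2+\delta^2)\big)-C\ge n\delta^2\ge n^{2\gamma}.$$
We have $n\le\mathrm{len}(S)\le2n$ and $a_*\sim n^{d'}$. So $\mathrm{len}(\mathcal P_*)\le10\,\mathrm{len}(S)^{d'}$. For each fixed $c$ and all large $K$, every prompt of length at most $c\,\mathrm{len}(S)^d$ has $\ell<a_*/2$. This proves Theorem 5.1. ∎

## C Proofs of Section 6

*Proof of Proposition 6.1.* An integer combination of the frequencies has the form $\alpha/2\pi$ with $\alpha\in\mathbb Q(b^{1/h})$. Since $\pi$ is transcendental, it is rational only if $\alpha=0$. So the frequency group is torsion-free. The numbers $b^{-(s-1)/h}$ span the field over $\mathbb Q$, so the rank of the group is the degree $r$ of the field. Dirichlet's bound $\omega\ge r$ and Corollary 5.2 give $d^*\ge(r+1)/2$.

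For finiteness we use the following theorem of Mahler (1932). For each $r$ there is a $C_r$ such that every nonzero integer polynomial $Q$ of degree at most $r$, with coefficients bounded by $M$, satisfies $|Q(\pi)|\ge(2M)^{-C_r}$.

Write $\theta_i=\alpha_i/2\pi$, and choose an integer $q\ge1$ such that every $q\alpha_i$ is an algebraic integer. For $k\ne0$, let $\nu$ be the integer nearest to $k\cdot\theta$, and put
$$Q(X)=\prod_\iota q\big(\iota(k\cdot\alpha)-2\nu X\big),$$
where $\iota$ runs over the $r$ complex embeddings of the field. This is an integer polynomial with nonzero constant term and coefficients $O(|k|^r)$. At $X=\pi$, one factor has modulus $2\pi q\|k\cdot\theta\|$ and the others are $O(|k|)$. Mahler's bound gives $\|k\cdot\theta\|\ge c|k|^{-C}$. Hence $\omega<\infty$, and $d^*<\infty$ by Corollary 5.2. ∎
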